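\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\AAA}{\mathcal A}
\newcommand{\SSS}{\mathcal S}
\newcommand{\LLL}{\mathcal L}
\newcommand{\ZZZ}{\mathcal Z}
\newcommand{\VVV}{\mathcal V}
\newcommand{\DDD}{\mathcal D}
\newcommand{\ttheta}{\bm\theta}
\newcommand{\ggamma}{\bm\gamma}
\newcommand{\nat}{\widehat\nabla J}
\newcommand{\app}{\widetilde\nabla J}
\newcommand{\tot}[1]{\langle #1\rangle}

\title{Natural Gradients for QPLEX Decision Processes: Sharp Error Bounds and an Exact Criterion for the Block-Diagonal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

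\begin{abstract}
Dieker, Hackman, Wang, and Yan optimize QPLEX decision processes using a block-diagonal substitute for the Fisher information matrix. Under one rank condition and two support conditions, they prove that the resulting direction approaches the natural gradient near a pure policy. We strengthen this to an inequality, with the best possible constant, that holds at every softmax policy. It removes the rank condition, allows randomized limits, and gives the optimal linear rate. For a class of kernels that includes their QPLEX models, we replace the support conditions by a necessary and sufficient condition for the error to vanish on the states that the limiting policy visits. For the same class we find the sharp worst-case ratio of the two Fisher matrices and prove that their algorithm ascends and terminates. Finally, we show that the error need not vanish in their dynamic pricing model, even along iterates that converge to an optimal policy.
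\end{abstract}

\section{Introduction}

This paper studies how much the natural gradient of a nonlinear Markov decision problem changes when the nonlinearity is left out of the Fisher information matrix. In such a problem the transition probabilities depend on the current state distribution. Dieker, Hackman, Wang, and Yan \cite{dhwy} use this framework to control queues with general service durations, with transition probabilities supplied by QPLEX \cite{qplex}. Their exponentiated Q-ascent algorithm follows an approximate natural gradient. Their performance guarantee \cite[Theorem~5]{dhwy} says that the approximation error vanishes as the policy approaches a pure policy. It gives no rate, and it assumes a rank condition and two support conditions: no state and no transition may lose all of its probability in the limit.

The support conditions are a real restriction, because a policy that turns customers away can make some remaining service durations impossible. We show that the conclusion can then be false. In an instance of the pricing model of \cite{dhwy}, one component of the approximate natural gradient is too large in the limit by a factor that grows linearly with the horizon (Proposition~\ref{prop:pricing}). So the conditions cannot be dropped, and the question is what should replace them.

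Our main result, Theorem~\ref{thm:main}, answers this question for \emph{sampling kernels}, a class that contains the QPLEX kernels of \cite{dhwy}. Perturb the limiting policy by playing one unused action with probability $\varepsilon$, and consider the transitions that thereby become possible with probability of order $\varepsilon$. The guarantee holds on the visited states, for all rewards, \emph{if and only if} the conditional probabilities of these transitions have positive limits. The limiting policy need not be pure. It is enough that the statistic in the stopping rule of the algorithm tends to zero, and we prove that it does so along the iterates for small learning rates (Theorem~\ref{thm:ascent}).

Two further results need neither a limit nor a support condition. For arbitrary kernels, Theorem~\ref{thm:bound} bounds the error in terms of the stopping statistic, and it yields the guarantee of \cite{dhwy} with the optimal rate and without the rank condition. For sampling kernels, Theorem~\ref{thm:uniform} shows that the exact and approximate quantities are comparable uniformly over all policies.

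\subsection{Literature Review}

\paragraph{Natural gradient policy optimization.}
The natural gradient is due to Amari \cite{amari} and was brought to policy optimization by Kakade \cite{kakade}. Bagnell and Schneider \cite{bagnell} derived the metric from the distribution of trajectories. For ordinary Markov chains the transition probabilities contribute nothing to it. Block-diagonal approximations are common for neural networks \cite{kfac}, where they have been analyzed in the wide-network limit \cite{karakida}.

The terms omitted here have a different origin, namely the dependence of the kernel on the policy. The closest work is \cite{dhwy}, and its Theorem~5 is the only earlier guarantee we know for this approximation. The model, the algorithm, the gradient formula, and the decomposition of the Fisher matrix all come from that paper.

\paragraph{Mean-field control.}
Meunier, Pham, and Reisinger \cite{mpr} derive a policy gradient formula and a model-free estimator for finite-state mean-field control, assuming that all state distributions have full support. Our concern is the boundary, where supports shrink.

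\paragraph{Fisher information under a changing support.}
It is known that an outcome of vanishing probability can make a non-vanishing contribution to the Fisher information, depending on the order to which the probability vanishes; see \v{S}afr\'anek \cite{safranek} and Seveso et al.\ \cite[Proposition~3]{seveso}. This mechanism underlies our counterexample. Our criterion must in addition compare two matrices that degenerate together, and handle kernels that are conditioned on events of vanishing probability.

\subsection{Notation and Terminology}

A \emph{block vector} $v$ has a block $v^{(t)}_z\in\R^{\AAA}$ for each time $t<T$ and expert $z$. It is \emph{centered} if each block sums to zero. On centered block vectors we use the norm
\[
\|v\|=\max_{t,z,a,b}\big|v^{(t)}_z(a)-v^{(t)}_z(b)\big|.
\]
Given a policy $\ttheta$, we put $v^\circ_{t,z,a}=v^{(t)}_z(a)-\sum_b\theta^{(t)}_z(b)v^{(t)}_z(b)$. We write $\tot h$ for the sum of the entries of a vector $h$, $\bm 1_a$ for a unit vector, $\bm 1$ for the all-ones vector, and $|\ttheta-\ttheta^*|$ for Euclidean distance. The letter $C$ denotes constants that do not depend on the policy. They may change from line to line and may grow rapidly with the horizon.

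\subsection{Organization}

Section~\ref{sec:general} recalls the model and states the error bound for arbitrary kernels. Section~\ref{sec:sampling} treats sampling kernels and contains the main result. Section~\ref{sec:pricing} applies the results to dynamic pricing. Appendix~\ref{app:proofs} gives the proofs, and Appendix~\ref{app:examples} gives the examples that establish sharpness.

\section{Nonlinear Markov Decision Problems}
\label{sec:general}

\subsection{Definition}

We use the setting of \cite[Sections~2 and~3]{dhwy}. There are finite sets $\SSS$ and $\AAA$ of states and actions, a horizon $T$, and an initial pmf $\mu^{(0)}$. The kernels $p^{(t)}_\mu(s'|s,a)$ and the rewards $r^{(t)}_\mu(s,a)$ and $r^{(T)}_\mu(s)$ are continuously differentiable in the pmf $\mu$ on $\{\mu:\mu(s)>0\}$. The states are partitioned into sets $\SSS_z$ indexed by \emph{experts} $z\in\ZZZ$. We write $z(s)$ for the expert of $s$ and $\mu(z)$ for $\mu(\SSS_z)$.

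A \emph{policy} $\ttheta$ consists of a pmf $\theta^{(t)}_z$ on $\AAA$ for each pair $(t,z)$ with $t<T$. It determines state distributions and an objective through
\begin{align}
\mu^{(t+1)}(s')&=\sum_{s,a}\mu^{(t)}(s)\,\theta^{(t)}_{z(s)}(a)\,p^{(t)}_{\mu^{(t)}}(s'|s,a),\label{eq:forward}\\
J(\ttheta)&=\sum_{t<T}\sum_{s,a}\mu^{(t)}(s)\,\theta^{(t)}_{z(s)}(a)\,r^{(t)}_{\mu^{(t)}}(s,a)+\sum_s\mu^{(T)}(s)\,r^{(T)}_{\mu^{(T)}}(s).\nonumber
\end{align}
The $\mu^{(t)}$ are continuous in $\ttheta$. A policy is \emph{pure} if each of its pmfs is a point mass, and \emph{interior} if each has full support. Limits $\ttheta\to\ttheta^*$ are always taken through interior policies.

Interior policies have softmax parameters $\ggamma$, with $\theta^{(t)}_z(a)\propto\exp\gamma^{(t)}_z(a)$. We write $\partial_v$ for the derivative with respect to $\ggamma$ in the direction $v$. A nonnegative differentiable function of $\ggamma$ has zero derivative where it vanishes, so states and transitions of probability zero may be omitted when differentiating. We take the rewards to be bounded so that this applies to $J$ as well.

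\subsection{Natural Gradient}

Fix an interior policy. Let $F$ be the Fisher information matrix, with respect to $\ggamma$, of the trajectory $(S^{(0)},A^{(0)},\ldots,S^{(T)})$ generated by the policy and the kernels $p^{(t)}_{\mu^{(t)}}$. By \cite[Proposition~2]{dhwy} we have $F=\tilde F+H$, where
\begin{align*}
v^\top\tilde Fv'&=\sum_{t,z}\mu^{(t)}(z)\,\Cov_{A\sim\theta^{(t)}_z}\big(v^{(t)}_z(A),v'^{(t)}_z(A)\big),\\
v^\top Hv&=\sum_{t<T}\E\Big[\big(\partial_v\log p^{(t)}_{\mu^{(t)}}(S^{(t+1)}|S^{(t)},A^{(t)})\big)^2\Big].
\end{align*}
The \emph{natural gradient} and the \emph{approximate natural gradient} are
\[
\nat=F^\dagger\nabla_{\ggamma}J,\qquad \app=\tilde F^\dagger\nabla_{\ggamma}J,
\]
where $\dagger$ denotes the Moore--Penrose inverse. By \cite[Theorem~1 and Proposition~4]{dhwy}, $\nabla_{\ggamma}J=\tilde F\,\overline Q$ for a block vector $\overline Q$ computed by a backward recursion, and $\app$ is the centered version of $\overline Q$. Exponentiated Q-ascent repeats the update $\ggamma\leftarrow\ggamma+\eta\app$ until
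\[
\VVV(\ttheta)=(\app)^\top\tilde F\,\app=\sum_{t,z,a}\mu^{(t)}(z)\,\theta^{(t)}_z(a)\,\big(\overline Q^\circ_{t,z,a}\big)^2
\]
falls below a tolerance $\epsilon$.

Theorem~5 of \cite{dhwy} states that $\|\nat-\app\|\to0$ along $\ttheta_n\to\ttheta^*$ if $\ttheta^*$ is pure and the following hold for all large $n$.
\begin{itemize}
\item[(C1)] The set $\mathcal U$ of pairs with $\mu^{(t)}(z)=0$ is fixed, and the null space of $F$ is a fixed subspace of dimension $T|\ZZZ|+(|\AAA|-1)|\mathcal U|$.
\item[(C2)] Each $\mu^{(t)}$ has the same support under $\ttheta_n$ as under $\ttheta^*$.
\item[(C3)] Each set $\{(s,a,s'):\mu^{(t)}(s)>0,\ p^{(t)}_{\mu^{(t)}}(s'|s,a)>0\}$ is the same under $\ttheta_n$ as under $\ttheta^*$.
\end{itemize}

\subsection{An Error Bound}

If $\mu^{(t)}(z)>0$, the \emph{impulse} $\iota_{t,z,a}$ is the block vector whose only nonzero block is
\[
\frac{\bm 1_a-\bm 1/|\AAA|}{\mu^{(t)}(z)\,\theta^{(t)}_z(a)},
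\]
in position $(t,z)$. Moving $\ggamma$ in the direction $\iota_{t,z,a}-\iota_{t,z,b}$ transfers probability mass at unit speed from action $b$ to action $a$. Define
\begin{align*}
\Lambda(\ttheta)&=\max_{t,z,a,b}\,(\iota_{t,z,a}-\iota_{t,z,b})^\top H\,(\iota_{t,z,a}-\iota_{t,z,b}),\\
\DDD(\ttheta)&=\sum_{t,z,a}\mu^{(t)}(z)\,\theta^{(t)}_z(a)\,\big|\overline Q^\circ_{t,z,a}\big|.
\end{align*}
Thus $\Lambda$ measures how strongly later transitions respond to such a transfer. It does not involve the rewards, and it is zero for ordinary Markov chains.

\begin{theorem}
\label{thm:bound}
At every interior policy, $F$ and $\tilde F$ have the same null space, and
\[
\|\nat-\app\|\le\tfrac12\,\Lambda\,\DDD\le\tfrac12\,\Lambda\sqrt{T\,\VVV}.
\]
The constant $\frac12$ in the first inequality cannot be lowered.
\end{theorem}

The first assertion shows that (C1) follows from (C2). The role of (C2) and (C3) is to keep $\Lambda$ bounded.

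\begin{corollary}
\label{cor:rate}
Let $\ttheta^*$ be any policy, and let $\ttheta_n\to\ttheta^*$ satisfy \textup{(C2)} and \textup{(C3)}. Then $\Lambda(\ttheta_n)$ is bounded, so $\|\nat-\app\|=O(\sqrt{\VVV(\ttheta_n)})$. If $\ttheta^*$ is pure, then $\|\nat-\app\|=O(|\ttheta_n-\ttheta^*|)$, and this order cannot be improved in general.
\end{corollary}

\section{Sampling Kernels}
\label{sec:sampling}

When supports shrink, $\Lambda$ can diverge. In this section we use the structure of QPLEX kernels to determine what happens in that case.

\subsection{Preliminaries}

Let $\SSS=\ZZZ\times\LLL$ and $\SSS_z=\{z\}\times\LLL$, so that a state consists of a \emph{counter} $z$ and a \emph{label} $\ell$. Write $\mu_{|z}$ for the conditional pmf of the label given $z$. A \emph{sampling kernel of order $m\ge1$} is a kernel of the form
\begin{equation}
\label{eq:sampling}
p^{(t)}_\mu(s'|(z,\ell),a)=\sum_{\ell_1,\ldots,\ell_m}\mu_{|z}(\ell_1)\cdots\mu_{|z}(\ell_m)\,K^{(t)}(s'|z,a,\ell_1,\ldots,\ell_m),
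\end{equation}
where $K^{(t)}$ is a fixed conditional pmf. In words, the next state is generated from $m$ labels drawn independently from $\mu_{|z}$. Rewards are \emph{separable} if, as in \cite[Section~4.3]{dhwy},
\[
r^{(t)}_\mu((z,\ell),a)=c^{(t)}_\mu+\hat r^{(t)}_{\mu_{|z}}(z,a),\qquad r^{(T)}_\mu(z,\ell)=c^{(T)}_\mu+\hat r^{(T)}_{\mu_{|z}}(z).
\]
We require $c$ and $\hat r$ to be continuously differentiable on the respective closed simplices.

A \emph{transition} is a tuple $e=(\tau,y,b,s')$ consisting of a time $\tau<T$, a counter, an action, and a next state. Its conditional probability and its \emph{flow} are
\[
p_e(\ttheta)=p^{(\tau)}_{\mu^{(\tau)}}(s'|(y,\ell),b),\qquad f_e(\ttheta)=\mu^{(\tau)}(y)\,\theta^{(\tau)}_y(b)\,p_e(\ttheta).
\]
If $\mu^{(\tau)}(y)=0$, then $p_e$ is undefined and $f_e=0$. Flows are continuous on the set of all policies, whereas $p_e$ need not have a limit at a policy with $\mu^{(\tau)}(y)=0$.

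The coefficients in \eqref{eq:sampling} are nonnegative, so by induction on $t$ all interior policies give the same supports. A pair $(t,z)$ is \emph{reachable} if $\mu^{(t)}(z)>0$ under interior policies, and a transition is \emph{possible} if its flow is positive under interior policies.

\subsection{Uniform Comparison}

The following theorem holds however close the policy is to the boundary.

\begin{theorem}
\label{thm:uniform}
For a sampling kernel of order $m$ and every interior policy,
\[
\tilde F\preceq F\preceq\kappa\tilde F,\qquad\text{where }\kappa=1+m+\cdots+m^{T-1}.
\]
For each $m$ and $T$, no smaller $\kappa$ works for all such kernels. Moreover, with $C$ independent of the rewards,
\begin{align*}
C^{-1}\|\app\|&\le\|\nat\|\le C\|\app\|,\\
C^{-1}\|\tilde F^\dagger H\app\|&\le\|\nat-\app\|\le C\|\tilde F^\dagger H\app\|.
\end{align*}
\end{theorem}

The last line determines the order of the error along any given sequence without inverting $F$.

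\subsection{Performance Guarantee}

Fix a policy $\ttheta^*$. A pair $(t,z)$ is \emph{visited} if $\mu^{(t)}(z)>0$ under $\ttheta^*$. A \emph{deviation} is a triple $i=(t,z,a)$ such that $(t,z)$ is visited and $\theta^{*(t)}_z(a)=0$. Let $\ttheta^{i,\varepsilon}$ be the policy obtained from $\ttheta^*$ by replacing $\theta^{*(t)}_z$ with $(1-\varepsilon)\theta^{*(t)}_z+\varepsilon\bm 1_a$. The deviation $i$ \emph{exposes} the transition $e=(\tau,y,b,s')$ if
\[
\theta^{*(\tau)}_y(b)>0,\qquad f_e(\ttheta^*)=0,\qquad \limsup_{\varepsilon\downarrow0}\frac{f_e(\ttheta^{i,\varepsilon})}{\varepsilon}>0.
\]
We call $\ttheta^*$ \emph{regular} if, for every transition $e$ exposed by some deviation, $p_e(\ttheta)$ converges to a positive limit as $\ttheta\to\ttheta^*$. Regularity does not involve the rewards.

\begin{theorem}
\label{thm:main}
For a sampling kernel and any policy $\ttheta^*$, the following are equivalent.
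\begin{enumerate}
\item The policy $\ttheta^*$ is regular.
\item For all separable rewards and all sequences $\ttheta_n\to\ttheta^*$ with $\VVV(\ttheta_n)\to0$, block $(t,z)$ of $\nat-\app$ tends to zero for every visited pair $(t,z)$.
\end{enumerate}
If $\ttheta^*$ is not regular, statement~2 fails for rewards under which $\ttheta^*$ is globally optimal. If $\ttheta^*$ is pure, then $\VVV(\ttheta_n)\to0$ holds automatically. If $\ttheta^*$ is pure and regular and visits every reachable pair, then for all separable rewards
\[
\|\nat-\app\|=O(|\ttheta-\ttheta^*|)\qquad\text{as }\ttheta\to\ttheta^*.
\]
\end{theorem}

The criterion is simplest when every reachable pair is visited. Statement~2 then concerns the entire error. Each $p_e$ is continuous at $\ttheta^*$, so regularity means that \emph{no transition is exposed}. This can be checked by differentiating \eqref{eq:forward} at $\ttheta^*$ once for each deviation.

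Conditions (C2) and (C3) put us in this case, since they imply that every possible transition with $\theta^{*(\tau)}_y(b)>0$ has positive flow under $\ttheta^*$. They are not necessary: Example~3 in Appendix~\ref{app:examples} violates both, and its error still vanishes at the linear rate. Example~4 shows that the restriction to visited pairs in statement~2 cannot be removed.

\subsection{Exponentiated Q-Ascent Algorithm}

The next result shows that the algorithm itself supplies the hypothesis $\VVV\to0$.

\begin{theorem}
\label{thm:ascent}
Consider a sampling kernel and separable rewards for which $c$ and $\hat r$ have Lipschitz gradients. There is an $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and every interior $\ttheta_0$, the iterates of exponentiated Q-ascent satisfy
\[
J(\ttheta_{k+1})\ge J(\ttheta_k)+\frac\eta2\,\VVV(\ttheta_k),\qquad
\sum_{k=0}^\infty\VVV(\ttheta_k)\le\frac{2\,(\max J-J(\ttheta_0))}{\eta}.
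\]
\end{theorem}

The stopping rule is therefore met after at most $2(\max J-J(\ttheta_0))/(\eta\epsilon)$ updates. If the algorithm is run forever, then Theorem~\ref{thm:main} shows that the error at visited pairs vanishes along every subsequence that converges to a regular policy, pure or not. We do not claim that the iterates converge or that their limit points are optimal.

\section{A Dynamic Pricing Example}
\label{sec:pricing}

\subsection{Problem Description}

The model of \cite[Section~4]{dhwy} has $n$ servers, a finite buffer, and a service duration pmf $g$. Arrivals are Poisson, with a rate that depends on the time and the posted price. The counter is the number of customers, and the label is a remaining service duration. Admitted customers pay the price, and each customer present at time $T$ costs $c_T$. There may also be waiting costs and a service-level penalty.

The QPLEX kernel of this model can be generated as follows. Draw $\min(z,n)$ labels from $\mu_{|z}$, and count those equal to $1$ as departures. Admit arrivals up to capacity to obtain $z'$. Then choose one of the $\min(z',n)$ customers in service uniformly. If that customer is continuing, the next label is its drawn label minus one. If it is new, or if $z'=0$, the next label is drawn from $g$. So the kernel is a sampling kernel of order $n$. In particular, $\tilde F\preceq F\preceq T\tilde F$ for a single server.

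\subsection{Positive Arrival Rates}

Suppose that all arrival rates are positive. The support of $K^{(t)}$ then does not depend on the price, so all policies, interior or not, give the same supports. Hence (C2) and (C3) hold for every convergent sequence, and by Corollary~\ref{cor:rate} and compactness $\Lambda$ is bounded over all interior policies. The rewards satisfy the hypothesis of Theorem~\ref{thm:ascent} if the service-level penalty is absent or has exponent at least $2$. For $\eta\le\eta_0$, Theorems~\ref{thm:bound} and~\ref{thm:ascent} then give
\[
\sum_{k=0}^\infty\|\nat(\ttheta_k)-\app(\ttheta_k)\|^2<\infty,
\]
with no assumption on the limiting behavior of the iterates.

\subsection{A Price That Rejects Customers}

The experiments in \cite{dhwy} include a price at which nobody arrives. Consider the following instance with that feature. There is one server and no buffer, the system starts empty, $T\ge3$, and every service lasts $T-1$ periods. There are two prices, and the higher one attracts no customers. At the lower price, which is $1$, at least one customer arrives with probability $\beta\in(0,1)$ in each of periods $0$ and $1$, and there is no demand afterwards. The only cost is $c_T=2$.

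Let $x_t$ be the probability of posting price $1$ to an empty system at time $t$. Only $x_0$ and $x_1$ affect the system. We express both gradients in the log-odds of $x_0$ and $x_1$.

\begin{proposition}
\label{prop:pricing}
In this instance a policy is optimal if and only if $(x_0,x_1)=(1,0)$. Exponentiated Q-ascent converges to this point from every interior policy and for every $\eta>0$. Along every sequence with $(x_0,x_1)\to(1,0)$,
\[
\app\to(\beta,\,-\beta),\qquad \nat\to\Big(\beta,\ -\frac{\beta}{1+(T-2)\beta}\Big).
\]
\end{proposition}

The reason is that a rare admission in period $1$ creates a rare label. The kernel redraws the label in each of the next $T-2$ periods, and each draw carries information about $x_1$ that $\tilde F$ ignores. For $T=50$ and $\beta=\frac12$, the second components differ by a factor of $25$.

\appendix

\section{Proofs}
\label{app:proofs}

Throughout, $u=\app$, $w=\nat$, and $\|v\|_H^2=v^\top Hv$. Let $W$ be the range of $\tilde F$. It consists of the centered block vectors that vanish on the pairs with $\mu^{(t)}(z)=0$. From $\partial_v\theta^{(t)}_z(a)=\theta^{(t)}_z(a)v^\circ_{t,z,a}$ and the definitions we obtain, for $\iota=\iota_{t,z,a}$,
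\begin{equation}
\label{eq:impulse}
\partial_\iota\theta^{(t)}_z=\frac{\bm 1_a-\theta^{(t)}_z}{\mu^{(t)}(z)},\qquad \iota^\top\tilde Fv=v^\circ_{t,z,a},\qquad \partial_\iota J=u^\circ_{t,z,a}.
\end{equation}
In particular $\partial_\iota\mu^{(\tau)}=0$ for $\tau\le t$, and $\partial_\iota\mu^{(t+1)}$ is a difference of two pmfs. Every $v\in W$ can be written as
\begin{equation}
\label{eq:expand}
v=\sum_{t,z,a}\mu^{(t)}(z)\,\theta^{(t)}_z(a)\,v^\circ_{t,z,a}\,\iota_{t,z,a}.
\end{equation}
Finally, for any action $a^*$,
\begin{equation}
\label{eq:pure}
\sum_a\theta^{(t)}_z(a)\,|v^\circ_{t,z,a}|\le2\,\big(1-\theta^{(t)}_z(a^*)\big)\,\|v\|,
\end{equation}
because $|v^\circ_{t,z,a}|\le\|v\|$ for all $a$ and $|v^\circ_{t,z,a^*}|\le(1-\theta^{(t)}_z(a^*))\|v\|$.

\subsection{Proof of Theorem~\ref{thm:bound}}

If $\tilde Fv=0$, then $\partial_v\theta^{(t)}_z=0$ whenever $\mu^{(t)}(z)>0$. Induction in \eqref{eq:forward} gives $\partial_v\mu^{(t)}=0$ for all $t$, so $Hv=0$. Since $H\succeq0$, the matrices $F$ and $\tilde F$ have the same null space and the same range $W$. Thus $u,w\in W$ and $Fw=\tilde Fu$, that is,
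\begin{equation}
\label{eq:normal}
\tilde F(u-w)=Hw.
\end{equation}
It follows that $0\le(u-w)^\top Hw\le\|u\|_H\|w\|_H-\|w\|_H^2$, so $\|w\|_H\le\|u\|_H$.

Consider block $(t,z)$ of the expansion \eqref{eq:expand} of $u$. Its coefficients $\alpha_a$ sum to zero. If $\alpha=\frac12\sum_a|\alpha_a|$ is positive, then
\[
\sum_a\alpha_a\,\iota_{t,z,a}=\frac1\alpha\sum_{a,b}\alpha_a^+\alpha_b^-\,(\iota_{t,z,a}-\iota_{t,z,b}),
\]
and the $H$-seminorm of this vector is at most $\alpha\sqrt\Lambda$. Summing over the blocks gives $\|u\|_H\le\frac12\DDD\sqrt\Lambda$. By \eqref{eq:impulse} and \eqref{eq:normal},
\[
\|u-w\|=\max_{t,z,a,b}\big|(\iota_{t,z,a}-\iota_{t,z,b})^\top Hw\big|\le\sqrt\Lambda\,\|w\|_H\le\tfrac12\Lambda\DDD.
\]
The weights $\mu^{(t)}(z)\theta^{(t)}_z(a)$ sum to $T$, so $\DDD\le\sqrt{T\VVV}$ by the Cauchy--Schwarz inequality. Sharpness is shown in Example~1. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

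By (C2), every state of positive probability under $\ttheta_n$ has positive probability in the limit. At such states the kernels, the rewards, and their gradients in $\mu$ stay bounded along the sequence. For an impulse $\iota$ at time $t$, the vector $\partial_\iota\mu^{(t+1)}$ is bounded. For $\tau>t$, differentiating \eqref{eq:forward} shows that $\partial_\iota\mu^{(\tau+1)}$ is a linear function of $\partial_\iota\mu^{(\tau)}$ with bounded coefficients. So all $\partial_\iota\mu^{(\tau)}$ are bounded, and hence so are the derivatives of the transition probabilities and $\partial_\iota J$. By \eqref{eq:impulse}, $u$ is bounded.

By (C3), the positive transition probabilities are bounded away from zero. Therefore $\|\iota\|_H$ is bounded, and so is $\Lambda$. If $\ttheta^*$ is pure, \eqref{eq:pure} gives $\DDD=O(|\ttheta_n-\ttheta^*|)$. Both estimates now follow from Theorem~\ref{thm:bound}, and Example~1 attains the linear order. \qed

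\subsection{Proof of Theorem~\ref{thm:uniform}}

From here on the kernel is a sampling kernel. The space $W$ then does not depend on the interior policy, and sums over $e$ run over possible transitions.

For a reachable pair $(\tau,y)$, put $\nu=\mu^{(\tau)}(y,\cdot)$ and $\xi=\nu/\tot\nu$. For a continuously differentiable function $R$ of a pmf on $\LLL$, define
\[
\psi_R(\xi,h)=\nabla R(\xi)^\top(h-\tot h\,\xi).
\]
This function is continuous in $(\xi,h)$ and linear in $h$. Any directional derivative $\partial$ satisfies
\begin{equation}
\label{eq:psi}
\tot\nu\,\partial R(\xi)=\psi_R(\xi,\partial\nu),\qquad
\partial\big(\tot\nu R(\xi)\big)=\tot{\partial\nu}R(\xi)+\psi_R(\xi,\partial\nu).
\end{equation}
The point is that the right-hand sides contain no factor $1/\tot\nu$. We write $p_e=\hat p_e(\xi)$, where $\hat p_e$ is the polynomial in \eqref{eq:sampling}, and $\psi_e$ for $\psi_{\hat p_e}$. For an impulse $\iota$, let $\chi_e(\iota)=f_e\,\partial_\iota\log p_e$. Then
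\begin{equation}
\label{eq:H}
\|v\|_H^2=\sum_ef_e\,(\partial_v\log p_e)^2,\qquad \iota^\top Hv=\sum_e\chi_e(\iota)\,\partial_v\log p_e.
\end{equation}

\begin{lemma}
\label{lem:bounds}
The following hold at every interior policy.
\begin{itemize}
\item[(a)] For $v\in W$, we have $|\partial_v\log\mu^{(t)}(s)|\le C\|v\|$ if $\mu^{(t)}(s)>0$, and $|\partial_v\log p_e|\le C\|v\|$ if $e$ is possible.
\item[(b)] $|\chi_e(\iota)|\le C$ for every impulse $\iota$ and possible $e$.
\item[(c)] $\|u\|\le C$ if the rewards are separable.
\end{itemize}
\end{lemma}

\begin{proof}
The logarithmic derivative of a sum of positive terms is a convex combination of the logarithmic derivatives of the terms. Let $\lambda_t=\max_s|\partial_v\log\mu^{(t)}(s)|$. At time $t$ we get $|\partial_v\log\tot\nu|\le\lambda_t$, then $|\partial_v\log\xi(\ell)|\le2\lambda_t$, and then $|\partial_v\log p_e|\le2m\lambda_t$ from \eqref{eq:sampling}. Each $\mu^{(t+1)}(s')$ is a sum of flows, so $\lambda_{t+1}\le(2m+1)\lambda_t+\|v\|$. Since $\lambda_0=0$, this proves (a).

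Let $\iota$ be an impulse at time $t$. Then $\|\partial_\iota\mu^{(t+1)}\|_1\le2$, and \eqref{eq:psi} gives $\|\partial_\iota\mu^{(\tau+1)}\|_1\le C\|\partial_\iota\mu^{(\tau)}\|_1$ for $\tau>t$. Part (b) follows because $\chi_e(\iota)=\theta^{(\tau)}_y(b)\,\psi_e(\xi,\partial_\iota\nu)$. For separable rewards, $J$ is a sum of terms $c^{(\tau)}_{\mu^{(\tau)}}$ and $\theta^{(\tau)}_y(b)\tot\nu R(\xi)$, with no policy factor when $\tau=T$. By \eqref{eq:impulse} and \eqref{eq:psi}, each term has a bounded derivative in the direction $\iota$. This proves (c).
\end{proof}

We use two standard properties of the Fisher information $\sum(\partial p)^2/p$ of a family of pmfs with fixed support \cite{zamir}. The information in a pair is the information in its first component plus the expected conditional information in its second. Applying a fixed stochastic kernel cannot increase the information.

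Fix a direction $v$. Let $I_t$ be the information in $S^{(t)}$, and split it as $I_t=I^Z_t+I^L_t$ into the information in the counter and the conditional information in the label. Let $P_t$ and $H_t$ be the time-$t$ terms of $v^\top\tilde Fv$ and $v^\top Hv$. Given the counter and the action, the next state is obtained by applying a fixed kernel to $m$ independent labels, so $H_t\le mI^L_t$. The information in $S^{(t+1)}$ is at most that in the triple formed by the counter, the action, and $S^{(t+1)}$. Hence
\begin{equation}
\label{eq:info}
I_{t+1}\le I^Z_t+P_t+H_t\le mI_t+P_t,\qquad I_0=0.
\end{equation}
It follows that $H_t\le mI_t\le\sum_{\tau<t}m^{t-\tau}P_\tau$. Summing over $t<T$ gives $H\preceq(\kappa-1)\tilde F$. Sharpness is shown in Example~2.

Now let $B$ be the restriction of $\tilde F^\dagger F$ to $W$. It is self-adjoint for the inner product defined by $\tilde F$, and its eigenvalues lie in $[1,\kappa]$. By \eqref{eq:impulse} and \eqref{eq:H},
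\[
(Bv)^\circ_{t,z,a}=v^\circ_{t,z,a}+\sum_e\chi_e(\iota_{t,z,a})\,\partial_v\log p_e,
\]
so Lemma~\ref{lem:bounds} gives $\|Bv\|\le C\|v\|$. In a fixed basis of $W$, the matrix of $B$ therefore has bounded entries and determinant at least $1$. By Cramer's rule its inverse is bounded too. Thus
\begin{equation}
\label{eq:B}
C^{-1}\|v\|\le\|Bv\|\le C\|v\|\qquad(v\in W).
\end{equation}
The remaining claims follow from $Bw=u$ and $B(u-w)=\tilde F^\dagger Hu$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Call a possible transition \emph{null} if $f_e(\ttheta^*)=0$. Unless stated otherwise, limits are taken as $\ttheta\to\ttheta^*$. Both directions of the theorem rest on the following lemma.

\begin{lemma}
\label{lem:key}
Fix a deviation $i=(t,z,a)$, and write $\iota=\iota_{t,z,a}$ and $x=\theta^{(t)}_z(a)$. Consider the statements
\begin{itemize}
\item[(A)] $p_e$ has a positive limit for every $e$ exposed by $i$;
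\item[(B)] $x\,\|\iota\|_H^2\to0$.
\end{itemize}
If \textup{(A)} or \textup{(B)} holds, then \textup{(A)} holds and $\chi_e(\iota)\to0$ for every null $e$.
\end{lemma}

\begin{proof}
Let $\ttheta\oplus\rho$ be the policy obtained by raising $x$ to $x+\rho$ and scaling down the other entries of $\theta^{(t)}_z$ proportionally. A dot denotes the derivative in $\rho$ at $\rho=0$. By \eqref{eq:impulse}, it equals $\partial_\iota$ multiplied by $\mu^{(t)}(z)/(1-x)$, and this factor has a positive limit.

Let $\ttheta_n\to\ttheta^*$. Then $\ttheta_n\oplus\rho_n\to\ttheta^*$ whenever $0\le\rho_n\to0$, and $\ttheta_n\oplus\varepsilon\to\ttheta^{i,\varepsilon}$ for fixed $\varepsilon$. So if $\phi$ is a flow or a state probability and $\dot\phi$ has a limit $\delta$, the mean value theorem gives
\begin{equation}
\label{eq:mvt}
\phi(\ttheta_n\oplus\rho_n)=\phi(\ttheta_n)+\rho_n\delta+o(\rho_n),\qquad
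\phi(\ttheta^{i,\varepsilon})=\phi(\ttheta^*)+\varepsilon\delta+o(\varepsilon).
\end{equation}
For a possible transition $e=(\tau,y,b,s')$, put $g_e=\mu^{(\tau)}(y)\,\dot p_e$. Up to a factor with a positive limit, $\chi_e(\iota)$ equals $\theta^{(\tau)}_y(b)\,g_e$. Since $\|\iota\|_H^2=\sum_e\chi_e(\iota)^2/f_e$, statement (B) implies
\begin{equation}
\label{eq:useB}
\frac{x}{f_e}\,g_e^2\to0\qquad\text{whenever }\theta^{*(\tau)}_y(b)>0.
\end{equation}

We show by induction on $\tau\ge t+1$ that $\dot\mu^{(\tau)}$ has a limit and that both conclusions hold for the transitions at times before $\tau$. Transitions at times up to $t$ have $g_e=0$. None of them is exposed by $i$, because the only flows among them that the deviation increases belong to action $a$ at $(t,z)$. Also $\dot\mu^{(t+1)}$ converges, because $(t,z)$ is visited. This settles $\tau=t+1$.

Assume the claim for some $\tau<T$. Fix a reachable pair $(\tau,y)$ and an action $b$, and consider the transitions $e=(\tau,y,b,s')$. Let $\nu$ and $\xi$ be as in \eqref{eq:psi}, let $d=\lim\dot\nu$, and let $\vartheta=\theta^{*(\tau)}_y(b)$. We have
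\[
g_e=\psi_e(\xi,\dot\nu),\qquad \dot f_e=\theta^{(\tau)}_y(b)\,\big(\tot{\dot\nu}\,p_e+g_e\big).
\]
It suffices to establish both conclusions for these transitions and to show that each $\dot f_e$ converges, since the entries of $\mu^{(\tau+1)}$ are sums of flows.

\medskip\noindent\emph{Case 1: $\vartheta=0$ or $d=0$.}
Then $\dot f_e\to0$ and $\chi_e(\iota)\to0$. By \eqref{eq:mvt}, $e$ is not exposed by $i$.

\medskip\noindent\emph{Case 2: $\vartheta>0$ and $(\tau,y)$ is visited.}
Here $\xi$ converges, and hence so do $p_e$, $g_e$, and $\dot f_e$. Let $e$ be null and put $g^*=\lim g_e$. Then $p_e\to0$ and $\dot f_e\to\vartheta g^*$, so by \eqref{eq:mvt} $e$ is exposed by $i$ exactly when $g^*\ne0$. Both conclusions follow once we show that $g^*=0$.

Under (A) this is immediate, because $p_e\to0$. Under (B), take $\ttheta_n\to\ttheta^*$ and $\rho_n=f_e(\ttheta_n)$, which is positive and tends to zero. At $\ttheta_n\oplus\rho_n$ we have $x\ge\rho_n$, and $f_e=O(\rho_n)$ by \eqref{eq:mvt}. So $x/f_e$ is bounded away from zero along this sequence, and \eqref{eq:useB} gives $g^*=0$.

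\medskip\noindent\emph{Case 3: $\vartheta>0$, $d\ne0$, and $(\tau,y)$ is not visited.}
By \eqref{eq:mvt}, $\nu=\varepsilon d+o(\varepsilon)$ at $\ttheta^{i,\varepsilon}$. So $d\ge0$, the vector $\zeta=d/\tot d$ is a pmf, and
\[
f_e(\ttheta^{i,\varepsilon})=\varepsilon\,\vartheta\,\tot d\,\hat p_e(\zeta)+o(\varepsilon).
\]
Thus $e$ is exposed by $i$ exactly when $\hat p_e(\zeta)>0$.

Take any sequence $\ttheta_n\to\ttheta^*$ along which $\xi$ converges, say to $\xi_0$. Let $\rho_n$ be the value of $\tot\nu$ at $\ttheta_n$, which is positive and tends to zero. For fixed $r\ge0$, \eqref{eq:mvt} gives $\nu=\rho_n(\xi_0+rd+o(1))$ at $\ttheta_n\oplus r\rho_n$. Along this sequence, which also tends to $\ttheta^*$,
\[
\xi\to\xi_r=\frac{\xi_0+rd}{1+r\tot d},\qquad p_e\to\hat p_e(\xi_r),\qquad g_e\to\psi_e(\xi_r,d).
\]
Note that $\xi_r\to\zeta$ as $r\to\infty$, and that
\begin{equation}
\label{eq:segment}
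\frac{\mathrm d}{\mathrm dr}\,\hat p_e(\xi_r)=\frac{\psi_e(\xi_r,d)}{1+r\tot d}.
\end{equation}

We claim that $\hat p_e(\xi_r)$ is constant in $r\ge0$. Under (B), fix $r>0$. At $\ttheta_n\oplus r\rho_n$ we have $x\ge r\rho_n$ and $f_e\le\tot\nu=O(\rho_n)$. So \eqref{eq:useB} gives $\psi_e(\xi_r,d)=0$, and the claim follows from \eqref{eq:segment}. Under (A), each $e$ exposed by $i$ satisfies $\hat p_e(\xi_r)=\lim p_e$ for all $r$, and letting $r\to\infty$ identifies this constant as $\hat p_e(\zeta)$. These constants sum to $1$, so $\hat p_e(\xi_r)=0$ for all other next states. The claim holds in this case too.

Taking $r=0$ gives $\hat p_e(\xi_0)=\hat p_e(\zeta)$ and, by \eqref{eq:segment}, $\psi_e(\xi_0,d)=0$. Every sequence tending to $\ttheta^*$ has a subsequence along which $\xi$ converges. Therefore $p_e\to\hat p_e(\zeta)$ and $g_e\to0$ as $\ttheta\to\ttheta^*$. This gives both conclusions and the convergence of $\dot f_e$.
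\end{proof}

\paragraph{Sufficiency.}
Let $\ttheta^*$ be regular, and take rewards and a sequence as in statement~2. By Lemma~\ref{lem:bounds}(c) and \eqref{eq:B}, $w$ is bounded. By \eqref{eq:normal},
\[
\|w\|_H^2=w^\top\tilde F(u-w)\le\tfrac14\,u^\top\tilde Fu=\tfrac14\VVV\to0.
\]
Let $(t,z)$ be visited, let $a$ be any action, and put $\iota=\iota_{t,z,a}$. By \eqref{eq:impulse}, \eqref{eq:normal}, and \eqref{eq:H},
\begin{equation}
\label{eq:error}
(u-w)^\circ_{t,z,a}=\sum_e\chi_e(\iota)\,\partial_w\log p_e.
\end{equation}
Both factors in each term are bounded by Lemma~\ref{lem:bounds}, so it suffices that one of them tends to zero. If $e$ is not null, then $f_e$ has a positive limit and $f_e(\partial_w\log p_e)^2\le\|w\|_H^2\to0$. If $e$ is null and $\theta^{*(t)}_z(a)=0$, then $\chi_e(\iota)\to0$ by Lemma~\ref{lem:key}. If $e$ is null and $\theta^{*(t)}_z(a)>0$, then $\|\iota\|$ is bounded and $|\chi_e(\iota)|\le Cf_e\|\iota\|\to0$. Hence \eqref{eq:error} tends to zero for every $a$. Since the block is centered, it tends to zero.

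\paragraph{Necessity.}
If $\ttheta^*$ is not regular, then (A) fails for some deviation $(t,z,a)$. By Lemma~\ref{lem:key}, (B) fails too. So there is a sequence $\ttheta_n\to\ttheta^*$ along which $x\|\iota\|_H^2$ is bounded away from zero. Set $\hat r^{(t)}(z,a)=-1$ and all other rewards to zero. Then $J=-\mu^{(t)}(z)\,x\le0=J(\ttheta^*)$, so $\ttheta^*$ is globally optimal.

Let $v=\mu^{(t)}(z)\,x\,\iota$. This is the fixed vector whose only nonzero block is $\bm 1_a-\bm 1/|\AAA|$. We compute $u$ from \eqref{eq:impulse}. Its block $(t,z)$ is that of $-v$, and its other blocks at times $t$ or later are zero. An impulse $\iota'$ at an earlier time gives $\partial_{\iota'}J=-x\,\partial_{\iota'}\mu^{(t)}(z)=O(x)$, by the proof of Lemma~\ref{lem:bounds}. Thus $u=-v+O(x)$. Since $v^\top\tilde Fv\le x$, we also have $\VVV=O(x)\to0$. By \eqref{eq:B},
\[
w-u=-(I-B^{-1})u=(I-B^{-1})v+O(x).
\]
Every eigenvalue $\lambda$ of $B$ satisfies $1-1/\lambda\ge(\lambda-1)/\kappa$, and $\iota^\top\tilde F(B-I)\iota=\|\iota\|_H^2$. Therefore
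\[
(w-u)^\circ_{t,z,a}=\mu^{(t)}(z)\,x\;\iota^\top\tilde F(I-B^{-1})\iota+O(x)\ge\frac{\mu^{(t)}(z)}{\kappa}\,x\,\|\iota\|_H^2+O(x).
\]
The right-hand side has a positive lower limit, so statement~2 fails.

\paragraph{Pure policies.}
If $\ttheta^*$ is pure, then $\VVV\le\|u\|\,\DDD\to0$ by Lemma~\ref{lem:bounds}(c) and \eqref{eq:pure}. Suppose in addition that $\ttheta^*$ is regular and visits every reachable pair. By \eqref{eq:impulse} and \eqref{eq:psi}, each $\chi_e(\iota)$ is computed from $\ttheta$ by polynomial operations and divisions by probabilities of reachable pairs. These probabilities are positive at $\ttheta^*$, so $\chi_e(\iota)$ extends smoothly to a neighborhood of $\ttheta^*$. For null $e$ its limit is zero, and hence it is $O(|\ttheta-\ttheta^*|)$. For the other transitions, \eqref{eq:expand}, \eqref{eq:pure}, and the boundedness of $w$ give
\[
\partial_w\log p_e=\frac1{f_e}\sum_{t,z,a}\mu^{(t)}(z)\,\theta^{(t)}_z(a)\,w^\circ_{t,z,a}\,\chi_e(\iota_{t,z,a})=O(|\ttheta-\ttheta^*|).
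\]
So every term of \eqref{eq:error} is $O(|\ttheta-\ttheta^*|)$. \qed

\subsection{Proof of Theorem~\ref{thm:ascent}}

We follow the usual ascent argument. The work is to bound the second derivative of $J$ by a multiple of $\VVV$, uniformly up to the boundary.

Fix $\ggamma$, and let $u$ and $\VVV$ be evaluated there. Primes denote derivatives in $r$ along $\ggamma+ru$ for $0\le r\le1$. Let $P=u^\top\tilde F(\ggamma+ru)\,u$, so that
\[
P=\tfrac12\sum_{t,z,a,b}\mu^{(t)}(z)\,\theta^{(t)}_z(a)\,\theta^{(t)}_z(b)\,\big(u^{(t)}_z(a)-u^{(t)}_z(b)\big)^2.
\]
By Lemma~\ref{lem:bounds}(a) and (c), the positive weights in this sum have bounded logarithmic derivatives in $r$. Hence $P\le C\VVV$.

Fix a reachable pair $(t,z)$, with $\nu$ and $\xi$ as in \eqref{eq:psi}. Write $\theta=\theta^{(t)}_z$, and let $\sigma^2$ be the variance of $u^{(t)}_z$ under $\theta$. Then
\[
|\theta'(a)|=\theta(a)\,|u^\circ_{t,z,a}|\le\sigma,\qquad |\theta''(a)|=\theta(a)\,\big|(u^\circ_{t,z,a})^2-\sigma^2\big|\le\sigma^2.
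\]
Let $R$ have a Lipschitz gradient and put $\Phi=\tot\nu R(\xi)$. By \eqref{eq:psi}, $\Phi'=N(\xi)^\top\nu'$ for a bounded Lipschitz function $N$. Also $\|\xi'\|_1\le2\|\nu'\|_1/\tot\nu$. So $\Phi'$ is absolutely continuous, $|\Phi'|\le C\|\nu'\|_1$, and $|\Phi''|\le C(\|\nu'\|_1^2/\tot\nu+\|\nu''\|_1)$ almost everywhere. Using $2\sigma\|\nu'\|_1\le\tot\nu\sigma^2+\|\nu'\|_1^2/\tot\nu$, we obtain
\begin{equation}
\label{eq:second}
\big|(\theta(a)\Phi)''\big|\le C\Big(\tot\nu\sigma^2+\frac{\|\nu'\|_1^2}{\tot\nu}+\|\nu''\|_1\Big).
\end{equation}
Summed over $z$, the first term in parentheses is at most $P$. The second is at most $I_t$ by the Cauchy--Schwarz inequality, and $I_t\le CP$ for all $t\le T$ by \eqref{eq:info}.

Taking $R=\hat p_e$ gives $\|(\mu^{(t+1)})''\|_1\le C(P+\|(\mu^{(t)})''\|_1)$, so $\|(\mu^{(t)})''\|_1\le CP$ for all $t\le T$. Taking $R=\hat r$ in \eqref{eq:second} bounds the second derivatives of the $\hat r$ terms of $J$ by $CP$. The terminal terms are handled in the same way, without the factor $\theta(a)$. The second derivative of $c^{(t)}_{\mu^{(t)}}$ is at most $C(\|(\mu^{(t)})''\|_1+\|(\mu^{(t)})'\|_1^2)\le CP$ in absolute value, because $\|(\mu^{(t)})'\|_1^2\le I_t$.

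Thus $J'$ is absolutely continuous and $|J''|\le C\VVV$ almost everywhere. At $r=0$ we have $J'=u^\top\tilde Fu=\VVV$. A step of size $\eta\le1$ therefore increases $J$ by at least $\eta\VVV-\frac12C\eta^2\VVV$. Taking $\eta_0=\min(1,1/C)$ gives the first inequality, and summing over $k$ gives the second. \qed

\subsection{Proof of Proposition~\ref{prop:pricing}}

At most one customer is ever admitted. This happens in period $0$ with probability $\pi_0=\beta x_0$ and in period $1$ with probability $\pi_1=(1-\beta x_0)\beta x_1$. With one server, \eqref{eq:forward} reproduces these probabilities exactly. The early customer has left by time $T$ and the late one has not, so $J=\pi_0-\pi_1$. This is maximal exactly at $(1,0)$.

The other blocks of $\ggamma$ affect neither $J$ nor the $\mu^{(t)}$. So $H$ vanishes on them, and both gradients are zero there. In the log-odds of $x_0$ and $x_1$,
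\[
\tilde F=\mathrm{diag}\big(x_0(1-x_0),\ (1-\beta x_0)\,x_1(1-x_1)\big),\qquad u=\big(\beta(1+\beta x_1),\ -\beta\big).
\]
Each update raises the first log-odds by at least $\eta\beta$ and lowers the second by $\eta\beta$. So the iterates converge to $(1,0)$.

The kernel depends on the policy only at counter $1$ and times $t=2,\ldots,T-1$. This counter has probability $\pi_0+\pi_1$. The drawn label is $T-t+1$ or $T-t$, with odds $\pi_1:\pi_0$, and the two labels lead to different next states. Hence
\[
H=h\,\omega\omega^\top,\qquad h=(T-2)\frac{\pi_0\pi_1}{\pi_0+\pi_1},\qquad
\omega=\nabla\log\frac{\pi_1}{\pi_0}=\Big(-\frac{1-x_0}{1-\beta x_0},\ 1-x_1\Big).
\]
As $(x_0,x_1)\to(1,0)$, we have $\omega\to(0,1)$, $\pi_1\to0$, and $h/\pi_1\to T-2$. Therefore
\[
h\,\tilde F^{-1}\omega=\Big(-\frac{h}{x_0(1-\beta x_0)},\ \frac{\beta h}{\pi_1}\Big)\to\big(0,\ (T-2)\beta\big).
\]
So $\tilde F^{-1}H\to\mathrm{diag}(0,(T-2)\beta)$, and $w=(I+\tilde F^{-1}H)^{-1}u$ has the stated limit. \qed

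\section{Examples Establishing Sharpness}
\label{app:examples}

All examples use sampling kernels with $\LLL=\AAA=\{0,1\}$ and initial label $0$. In the first three there is one counter, only the action at time $0$ has any effect, and $x=\theta^{(0)}(1)$. Matrices and gradients are expressed in the log-odds of $x$.

\paragraph{Example 1: The constant $\frac12$ and the linear rate.}
Let $T=2$. At time $0$ the next label equals the action with probability $\frac34$, and action $1$ earns the only reward, which is $1$. At time $1$ the next label is a single drawn label. With $\pi=\frac14+\frac x2$, we have
\[
\Lambda=\frac1{4\pi(1-\pi)},\qquad \tilde F=x(1-x),\qquad H=x^2(1-x)^2\Lambda,\qquad u=1,\qquad\DDD=2x(1-x).
\]
So $\|u-w\|=\delta/(1+\delta)$ with $\delta=\frac12\Lambda\DDD$. As $x\to0$, the error is asymptotic to $\frac12\Lambda\DDD$ and to $\frac43x$. Taking $\theta^{(1)}(1)=x$ as well, the policies are at distance of order $x$ from a pure policy and satisfy (C2) and (C3).

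\paragraph{Example 2: The constant $\kappa$.}
At time $0$ the next label equals the action. At later times it is the maximum of $m$ drawn labels. The transition at time $t\ge1$ yields label $1$ with probability $1-(1-x)^{m^t}$, so its contribution to $H$ is asymptotic to $m^tx$ as $x\to0$. Since $\tilde F=x(1-x)$, we get $F/\tilde F\to1+m+\cdots+m^{T-1}$.

\paragraph{Example 3: Regularity without the support conditions.}
In Example~2, replace the maximum by the minimum and let $m,T\ge2$. Let $\ttheta^*$ always play $0$. Conditions (C2) and (C3) both fail at time $1$. Under the deviation at time $0$, the transition to label $1$ at time $t\ge1$ has flow $\varepsilon^{m^t}=o(\varepsilon)$. Later deviations do not affect the labels. So no transition is exposed, and Theorem~\ref{thm:main} gives the linear rate.

\paragraph{Example 4: Unvisited pairs.}
Let $T=3$ and use two counters. At time $0$, action $0$ leads to the first counter, where the system stays with label $0$. Action $1$ leads to the second counter, where Example~2 is run with $m=1$ and horizon $2$. The only reward is $1$, for playing action $1$ at time $1$ in the second counter.

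The policy that always plays $0$ is regular. Indeed, the exposed transitions are those in the second counter with action $0$ and next label $0$, and their conditional probabilities tend to $1$. The matrix $H$ is supported on the block of the second counter at time $1$, where it equals $\tilde F$. At this unvisited pair, $u=1$ and $w=\frac12$ for every interior policy.

\end{document}
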